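# On the Sample Complexity of Universal Sampling for Kernel Regression in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal sampling asks for one random set of locations from which regression succeeds, under adversarial noise, for any shift-invariant kernel of effective dimension at most $s$. Avron et al. (2019) proved that $\tilde O(s)$ locations suffice on an interval and left higher dimensions open. We determine the answer up to logarithmic factors in every fixed dimension $d\ge2$, for all polytopes and all bounded domains with $C^2$ boundary. On a polytope it is $\tilde\Theta(s)$. On a smooth domain the near-linear bound fails: the answer is $\tilde\Theta(s^{4/3})$ in the plane and $\tilde\Theta(s^{d-1})$ for $d\ge3$. The lower bounds hold for every design and every estimator. The upper bounds are attained by weighted kernel ridge regression with an explicit sampling density. They rest on new pointwise bounds for the leverage scores of multivariate Fourier-sparse functions.

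## 1 INTRODUCTION

Kernel regression is a standard way to reconstruct a function from a few expensive measurements. If the kernel is fixed in advance, sampling from its ridge leverage scores needs a number of measurements nearly linear in its effective dimension $s$ (Alaoui and Mahoney, 2015; Bach, 2017). Often, however, the locations must be chosen before the kernel is. Avron et al. (2019) showed that on an interval this costs almost nothing: a single density serves all shift-invariant kernels with $O(s\log^2s)$ samples. They left the extension to higher dimensions as an open problem. This is the setting of imaging, spatial statistics and Gaussian process regression, and applying their bound one coordinate at a time gives only $\tilde O(s^d)$ on a cube. We therefore ask:

*How many samples does regression on a $d$-dimensional domain require when the locations may not depend on the kernel?*

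The answer depends on the shape of the boundary. The paper makes three contributions.

- We show that near-linear universal sampling extends to every polytope and fails on every smooth domain. A smooth domain requires $\Omega(s^{4/3})$ samples when $d=2$ and $\Omega(s^{d-1})$ when $d\ge3$.
- We prove pointwise bounds on the leverage scores of multivariate exponential sums. Their integrals match the lower bounds up to logarithms, and they assume nothing about the size or separation of the frequencies.
- We give an algorithm that attains these rates. On a smooth domain, its sampling density is a function of the distance to the boundary.

Section 2 defines the problem, Section 3 states the results, and Section 4 gives the algorithm. Earlier work is reviewed in Appendix A, and the proofs are in Appendices B to D.

## 2 PRELIMINARIES

### 2.1 Target Function Class

The domain $K\subset\mathbb R^d$, $d\ge2$, is of one of two kinds. A *polytope* is a finite union of $d$-dimensional simplices. A *smooth domain* is the closure of a nonempty bounded open set with $C^2$ boundary. Convexity is not assumed. We write $\nu$ for the uniform probability measure on $K$ and $\|\cdot\|$ for the norm of $L^2(\nu)$.

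A probability measure $\mu$ on $\mathbb R^d$ defines the kernel
$$k_\mu(p,p')=\int e^{\mathrm i\xi\cdot(p-p')}\,d\mu(\xi).$$
Its reproducing kernel Hilbert space $\mathcal H_\mu$ consists of the functions $f(p)=\int g(\xi)e^{\mathrm i\xi\cdot p}d\mu(\xi)$ on $K$. The norm $\|f\|_\mu$ is the least $\|g\|_{L^2(\mu)}$ over such representations. Let $\mathcal K_\mu$ be the integral operator of $k_\mu$ on $L^2(\nu)$. For $\lambda>0$, the effective dimension is
$$s_{\mu,\lambda}:=\mathrm{Tr}[\mathcal K_\mu(\mathcal K_\mu+\lambda I)^{-1}].$$

### 2.2 Universal Sampling

We use the model of Avron et al. (2019). Fix a constant $\gamma\ge240$, and let $s\ge2$ be an integer.

**Definition 2.1.** A *universal design* of size $m$ is a random tuple $(p_1,\dots,p_m)\in K^m$, whose law depends only on $K$ and $s$, with the following property. For every $(\mu,\lambda)$ with $s_{\mu,\lambda}\le s$ there is an estimator $\hat f$, possibly randomized, that sees the points and the values $f(p_j)+e(p_j)$. For every fixed $f\in\mathcal H_\mu$ and every fixed square-integrable function $e$, with probability at least $0.9$,
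$$\|\hat f-f\|^2\le\gamma\left(\|e\|^2+\lambda\|f\|_\mu^2\right).\tag{1}$$
The least size of a universal design is denoted by $m_K(s)$.

Below, $C$ and $c$ are positive constants that depend only on $K$ and $\gamma$ and may change between lines.

### 2.3 Ridge Leverage Score Function

The ridge leverage score function is
$$\tau_{\mu,\lambda}(p):=\sup_{0\ne f\in\mathcal H_\mu}\frac{|f(p)|^2}{\|f\|^2+\lambda\|f\|_\mu^2},\qquad\text{and}\qquad\int\tau_{\mu,\lambda}\,d\nu=s_{\mu,\lambda}.$$

### 2.4 Fourier-Sparse Leverage Scores

For a finite set $\Lambda\subset\mathbb R^d$, let $V_\Lambda=\mathrm{span}\{e^{\mathrm i\xi\cdot p}:\xi\in\Lambda\}$. Its elements are called *$n$-sparse* if $|\Lambda|\le n$. Define
$$\tau_\Lambda(p):=\sup_{0\ne f\in V_\Lambda}\frac{|f(p)|^2}{\|f\|^2},\qquad\tau_n^*(p):=\sup_{|\Lambda|\le n}\tau_\Lambda(p).$$
The space $V_\Lambda$ is invariant under translations. Sparsity is preserved by affine changes of variable and by restriction to lines.

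## 3 THEORETICAL RESULTS

The first theorem reduces all kernels to sparse sums.

**Theorem 3.1.** *If $s_{\mu,\lambda}\le s$, then for every $p\in K$,*
$$\tau_{\mu,\lambda}(p)\le\tau^*_{2s}(p)+e^s\sum_{n>2s}2^{-n}\tau_n^*(p).$$

It remains to find explicit majorants $b_n\ge\tau_n^*$ for $n\ge2$.

### 3.1 Learning on a Polytope

A polytope is a finite union of parallelepipeds $Q$. Let $x^Q(p)\in[0,1]^d$ be the affine coordinates of $p\in Q$.

**Theorem 3.2.** *On a polytope,*
$$\tau_n^*(p)\le b_n(p):=Cn\sum_{Q\ni p}\ \prod_{j=1}^d\frac1{\min\{x_j^Q(p),1-x_j^Q(p)\}+n^{-2}}.$$
*In particular, $\int b_n\,d\nu\le Cn\log^dn$.*

### 3.2 Learning on a Smooth Domain

**Theorem 3.3.** *On a smooth domain, put $\Delta=\mathrm{dist}(p,\partial K)+n^{-2}$. Then*
$$\tau_n^*(p)\le b_n(p):=\begin{cases}C\min\{n\Delta^{-3/2},\ n^{3/2}\Delta^{-3/4}\}\log^5n,&d=2,\\ C\min\{n\Delta^{-(d+1)/2},\ n^2\Delta^{-(d-1)/2}\},&d\ge3.\end{cases}$$
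*The integral $\int b_n\,d\nu$ is at most $Cn^{4/3}\log^5n$ for $d=2$, $Cn^2\log n$ for $d=3$, and $Cn^{d-1}$ for $d\ge4$.*

These exponents cannot be improved, by leverage sampling or by any other design.

**Theorem 3.4.** *Let $\alpha=1$ on a polytope and $\alpha=\max\{4/3,d-1\}$ on a smooth domain. For all sufficiently large $s$ and $n$,*
$$m_K(s)\ge cs^\alpha,\qquad\int\tau_n^*\,d\nu\ge cn^\alpha.$$
*The first bound holds even if only real-valued kernels are allowed.*

Combining these theorems with Theorem 4.1 gives the main result.

**Corollary 3.5 (Sample Complexity).** *The bounds in Table 1 hold. In particular, $m_K(s)=\tilde\Theta(s^\alpha)$.*

**Table 1: Number of Samples for Universal Sampling.**

| Domain | Lower bound | Upper bound |
|---|---|---|
| Polytope | $\Omega(s)$ | $O(s\log^{d+1}s)$ |
| Smooth, $d=2$ | $\Omega(s^{4/3})$ | $O(s^{4/3}\log^6s)$ |
| Smooth, $d=3$ | $\Omega(s^2)$ | $O(s^2\log^2s)$ |
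| Smooth, $d\ge4$ | $\Omega(s^{d-1})$ | $O(s^{d-1}\log s)$ |
| Interval (Avron et al., 2019) | $\Omega(s)$ | $O(s\log^2s)$ |

### 3.3 Discussions of the Main Results

**Comparison with previous results.** When the design may depend on the kernel, $O(s\log s)$ samples suffice on every domain. On an interval, universality costs at most one more logarithm. Corollary 3.5 shows that it costs a polynomial factor already on a disc. To our knowledge, neither a superlinear lower bound in this model nor a nearly tight upper bound for $d\ge2$ was known.

**Interpretation of the bounds.** A curved boundary has many disjoint small caps, and a kernel can concentrate its functions in any one of them. With $n$ frequencies, one function fits in a cap of depth about $n^{-2}$, and there are about $n^{d-1}$ such caps. In the plane a different construction is more costly for the learner. A subspace of dimension $\Omega(n)$ fits in a cap of depth about $n^{-2/3}$, and there are about $n^{1/3}$ such caps.

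**Limitation of the results.** The powers of the logarithms are not determined, and the constants depend on $d$ and $K$. The hard instances use nearly coalescing frequencies and a very small $\lambda$. Better rates may be possible if $\lambda$ is bounded below or if samples may be taken outside $K$.

## 4 ALGORITHM

With $b_n$ from Theorem 3.2 or 3.3, define
$$\Phi:=b_{2s}+e^s\sum_{n>2s}2^{-n}b_n,\qquad T:=\int\Phi\,d\nu.$$
Theorem 3.1 gives $\Phi\ge\tau_{\mu,\lambda}$ whenever $s_{\mu,\lambda}\le s$. Since $e^s2^{-n}\le(\sqrt e/2)^n$ for $n>2s$, we have $T\le\int b_{2s}\,d\nu+C$.

> **Algorithm 1: Kernel Ridge Regression with Universal Sampling**
>
> 1. Draw $p_1,\dots,p_m$ independently from the density $q=\Phi/T$ with respect to $\nu$.
> 2. Observe $y_j=f(p_j)+e(p_j)$.
> 3. Given $\mu$ and $\lambda$, return
> $$\hat f=\mathop{\mathrm{argmin}}_{g\in\mathcal H_\mu}\ \frac1m\sum_{j=1}^m\frac{|g(p_j)-y_j|^2}{q(p_j)}+\lambda\|g\|_\mu^2.$$

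**Theorem 4.1.** *If $s_{\mu,\lambda}\le s$ and $m\ge18T\log(160(s+1))$, then Algorithm 1 satisfies (1) with probability at least $0.9$.*

**Discussion of the time and space complexity.** Only step 3 uses the kernel. It solves one linear system, whose matrix is the Gram matrix plus $\lambda m\,\mathrm{diag}(q(p_j))$. This takes $O(m^2)$ kernel evaluations, $O(m^3)$ arithmetic operations and $O(m^2)$ space.

## 5 CONCLUSION

We determined the exponent of universal sampling on polytopes and smooth domains in every fixed dimension. Flat boundaries preserve the near-linear rate of the interval. Curved boundaries raise the exponent to $4/3$ in the plane and to $d-1$ in higher dimensions. The optimal trade-off between $s$ and $\lambda$ remains open.

# Supplementary Materials

## A RELATED WORK

**Universal Sampling.** Avron et al. (2019) introduced the problem and the strategy of bounding ridge leverage scores by Fourier-sparse ones. Meyer and Musco (2020) extended their approach to hyperparameter tuning. Our reduction, Theorem 3.1, uses a determinantal identity of the kind in Mutný et al. (2020). Theorem 4.1 is the standard analysis of leverage sampling and is included for completeness.

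**Inequalities for Exponential Sums.** Univariate leverage bounds were developed by Chen et al. (2016), Chen and Price (2019) and Erdélyi et al. (2020). Song et al. (2022) give a uniform bound $n^{O(d)}$ on the cube. The averaging argument of Lemma C.1 goes back to Borwein and Erdélyi (2006). Scalar estimates of the type in Lemma C.2 are known, and we refer to Erdélyi (2017) and, for sharp extrapolation bounds, Zhang (2026). Theorem 3.2 follows quickly from these tools. The main new work is the planar case, in Lemmas C.4 to C.7.

**Localized Functions and Filters.** Polynomials that peak at a boundary point are classical (see Ditzian and Prymak, 2016). Berry (1994) observed that evanescent waves are limits of superpositions of real plane waves. Lemma C.7 shows that, on a curved domain, $O(n)$ real waves can produce $n$ independent evanescent ones in a single small cap. The filter in Lemma C.5 is modeled on Blaschke–Potapov products (Potapov, 1955).

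## B PROOFS OF THE MAIN THEOREMS

Integrals with no indicated measure are Lebesgue integrals. Rescaling $K$ changes neither $m_K$ nor the leverage scores, so we assume $\mathrm{diam}\,K\le1$.

At a boundary point of a smooth domain, we use orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ centered there, with $y$ along the inner normal. For some $c_0\in(0,1)$, the following standard facts hold.

- **(G1)** At every boundary point, $K\supset\{|x|\le c_0\sqrt y,\ 0\le y\le c_0\}$.
- **(G2)** The points within distance $\delta\le 1$ of $\partial K$ have volume at most $C\delta$.
- **(G3)** At every point of some nonempty open patch of $\partial K$, $K\subset\{|x|\le1,\ c_0|x|^2\le y\le1\}$.

Fact (G1) follows from the uniform interior ball condition. For (G3), take a point of $K$ farthest from the origin, so that $K$ lies in a ball tangent there. By continuity of the curvature and compactness, the tangent balls of twice the radius at all nearby boundary points also contain $K$.

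### B.1 Proof of Theorem 3.1

First let $\mu=\sum_jw_j\delta_{\xi_j}$ have finite support. Let $G$ be the positive definite matrix of the form $\|f\|^2$ in the basis $e^{\mathrm i\xi_j\cdot p}$, and let $D=\mathrm{diag}(\lambda/w_j)$. Write $f(p)=v^*a$, where $a$ is the coefficient vector of $f$. Then
$$\tau_{\mu,\lambda}(p)=v^*(G+D)^{-1}v,\qquad s_{\mu,\lambda}=\mathrm{Tr}[G(G+D)^{-1}].$$
Expanding in principal minors gives
$$\det(G+D)=\sum_\Lambda\det(G_\Lambda)\prod_{\xi_j\notin\Lambda}D_{jj},$$
where $\Lambda$ ranges over subsets of the support. Draw $\Lambda$ with probability proportional to its summand. Replace $G$ by $G+tvv^*$ in the identity and take the logarithmic derivative at $t=0$. With $\tau_\emptyset=0$, this yields
$$\tau_{\mu,\lambda}(p)=\mathbb E\,\tau_\Lambda(p).$$
Replacing $G$ by $2G$ yields
$$\mathbb E\,2^{|\Lambda|}=\det\left(I+G(G+D)^{-1}\right)\le e^{s_{\mu,\lambda}}.$$
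Hence $\Pr(|\Lambda|=n)\le e^{s_{\mu,\lambda}}2^{-n}$. This proves the inequality with $e^{s_{\mu,\lambda}}$ in place of $e^s$.

For general $\mu$, take finitely supported measures converging weakly to $\mu$. Their kernels converge uniformly on $K\times K$. The Woodbury identity gives
$$\lambda\tau_{\mu,\lambda}(p)=1-\left\langle k_\mu(\cdot,p),(\mathcal K_\mu+\lambda I)^{-1}k_\mu(\cdot,p)\right\rangle_{L^2(\nu)}.$$
So the leverage functions converge uniformly, their integrals converge, and the inequality passes to the limit. $\square$

### B.2 Proof of Theorem 3.2

Every point of a simplex has a relative neighborhood that is a parallelepiped. By compactness, a polytope is a finite union of parallelepipeds. It therefore suffices to treat $[0,1]^d$.

Let $f$ be $n$-sparse. Applying Lemma C.2(a) in each coordinate gives
$$\int_{[-n^{-2},1+n^{-2}]^d}|f|^2\le C\int_{[0,1]^d}|f|^2.$$
Put $\Delta_j=\min\{p_j,1-p_j\}+n^{-2}$. Apply inequality (6) of Lemma C.1 with $B=\prod_j[-\Delta_j/2,\Delta_j/2]$ to get
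$$|f(p)|^2\le\frac{Cn}{\prod_j\Delta_j}\int_{[0,1]^d}|f|^2.\tag{2}$$
Each factor $1/\Delta_j$ has integral $O(\log n)$. $\square$

### B.3 Proof of Theorem 3.3

If $\mathrm{dist}(p,\partial K)\ge c_0/4$, then (6) gives $\tau_n^*(p)\le Cn$, which suffices. Otherwise, use (G1) at the nearest boundary point and rescale the coordinates. This reduces the problem to the paraboloid
$$P=\{(x,y):|x|^2\le y\le1\}.$$
For $0\le\delta\le1/4$, $\Delta=\delta+n^{-2}$ and $n$-sparse $f$, we must show
$$|f(0,\delta)|^2\le C\beta\int_P|f|^2$$
for $\beta=n\Delta^{-(d+1)/2}$, for $\beta=n^2\Delta^{-(d-1)/2}$, and, if $d=2$, for $\beta=n^{3/2}\Delta^{-3/4}\log^5n$.

Let $P^+=\{|x|^2\le1/2,\ |x|^2-n^{-2}\le y\le1\}$. Lemma C.2(a), applied on vertical lines, gives $\int_{P^+}|f|^2\le C\int_P|f|^2$.

**First bound.** Apply (6) with $B=\{|x|\le\sqrt\Delta/4,\ |y|\le\Delta/4\}$. The set $(0,\delta)+B-B$ lies in $P^+$.

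**Second bound.** Let $B=\{|x|\le\sqrt\Delta/2\}$, viewed as a set of horizontal translations, and let $R=B\times[\delta,1]$. Regard $f\in V_\Lambda$ as the $L^2(B)$-valued function $y\mapsto f(\cdot,y)$. By Lemma C.2(c), an orthonormal basis of $V_\Lambda$ in $L^2(R)$ satisfies
$$\sum_j\int_B|f_j(x,\delta)|^2dx\le Cn^2.$$
Since $R-B\subset P^+$, Lemma C.1 gives the bound.

**Third bound.** Let $d=2$. The first bound implies the third unless $n$ is large and $n^{-2}\le\delta\le n^{-2/3}$, so assume this. Put $B=[-\sqrt\delta/3,\sqrt\delta/3]$ and $R=B\times[\delta/2,1]$. Then $R-B\subset P$.

Write $\Lambda=\{(\xi_j,\omega_j)\}$. Apply Lemma C.5 with $v_j=e^{\mathrm i\xi_jx}\in L^2(B)$ to obtain $\rho$, $\kappa$ and $z$. Define
$$\ell(f)=f(0,\delta)-\int f(0,\delta+t)\,d\rho(t)-\int f(0,\delta+t)\kappa(t)\,dt.$$
By that lemma, the function $x\mapsto\ell(f(\cdot+(x,0)))$ on $B$ equals $\int z(t)f(\cdot,\delta+t)\,dt$. As a map from $V_\Lambda\subset L^2(R)$ to $L^2(B)$, this has squared Hilbert–Schmidt norm at most $\int\|z\|_{\mathrm{HS}}^2$. Lemma C.1 therefore gives
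$$|\ell(f)|^2\le Cn^{3/2}\delta^{-3/4}\log^2n\int_P|f|^2.$$
For the remaining terms, Lemma C.2(b), the Cauchy–Schwarz inequality and Lemma C.4 give
$$|f(0,\delta)-\ell(f)|^2\le C(1+\|\kappa\|_2^2)\int_0^1|f(0,y)|^2dy\le Cn^{3/2}\delta^{-3/4}\log^5n\int_P|f|^2.$$

**The integrals.** The majorant decreases with the distance to the boundary. By (G2), its integral is at most a constant times its integral over $\Delta\in[n^{-2},2]$. Splitting this range at $n^{-2/3}$ for $d=2$, and at $n^{-1}$ for $d\ge3$, gives the stated bounds. $\square$

### B.4 Proof of Theorem 3.4

Put $\eta=1/(5\gamma)$. For large $n$, we construct disjoint closed sets $R_1,\dots,R_J\subset K$ and $N$-dimensional spaces $W_j\subset V_{\Lambda_j}$ with $|\Lambda_j|\le n$, such that
$$JN\ge cn^\alpha,\qquad\|f1_{K\setminus R_j}\|^2\le\eta\|f\|^2\quad\text{for all }f\in W_j.\tag{3}$$

**Polytopes.** Take $J=1$, $R_1=K$ and $N=n$.

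**Smooth domains, $d=2$.** Apply Lemma C.7 with $k=\lfloor cn^{1/3}\rfloor$ at points of the patch in (G3). Each cap $K\cap\{y\le B/k^2\}$ has diameter $O(1/k)$, so we can choose $J\ge ck$ disjoint caps. Each carries a space of dimension $N\ge ck^3$.

**Smooth domains, $d\ge3$.** Let $k=\lfloor n/d\rfloor$. At a point of the patch, define
$$g(y)=\left(\frac{\sin k\vartheta}{k\sin\vartheta}\right)^{2d},\qquad y=\sin^2\vartheta.$$
This is a polynomial in $y$ of degree less than $n$. It is at least $(2/\pi)^{2d}$ on $[0,k^{-2}]$ and at most $(k^2y)^{-d}$ on $(0,1]$. By (G1) and (G3), for $B\ge1$,
$$\|g\|^2\ge ck^{-(d+1)},\qquad\|g1_{\{y>B/k^2\}}\|^2\le C\int_{B/k^2}^\infty(k^2y)^{-2d}y^{(d-1)/2}dy\le\frac CBk^{-(d+1)}.$$
Fix $B$ so that the ratio is at most $\eta/2$. Replacing $y$ by $(e^{\mathrm i\epsilon y}-1)/(\mathrm i\epsilon)$, with $\epsilon$ small, gives an $n$-sparse function with ratio at most $\eta$. There are $J\ge ck^{d-1}$ disjoint caps, and we take $N=1$.

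**The leverage bound.** By (3),
$$\int\tau_n^*\,d\nu\ge\sum_j\int_{R_j}\tau_{\Lambda_j}\,d\nu\ge(1-\eta)JN.$$

**The sampling bound.** Take $n=\lfloor s/2\rfloor$, and let $\mu_j$ be uniform on $\Lambda_j\cup-\Lambda_j$. Its kernel is real and has rank at most $s$, so $s_{\mu_j,\lambda}\le s$ for every $\lambda$. Choose $\lambda$ so small that $\lambda\|f\|_{\mu_j}^2\le\eta\|f\|^2$ for all $j$ and all $f\in W_j$.

Suppose a universal design has size $m<JN/20$. Some $R_j$ then receives fewer than $N/20$ points in expectation. With probability at least $0.9$, it receives fewer than $N/2$ points.

Draw $f$ from the standard Gaussian distribution on $(W_j,\|\cdot\|)$, independently of the design, and set $e=-f1_{K\setminus R_j}$. By (1) and (3), with probability at least $0.9$,
$$\|\hat f-f\|^2\le\tfrac25\|f\|^2.\tag{4}$$

Now condition on a design with fewer than $N/2$ points in $R_j$. The functions in $W_j$ that vanish at those points form a subspace of dimension greater than $N/2$. Let $f_1$ be the projection of $f$ onto this subspace, and let $f_0=f-f_1$. The observations depend only on $f_0$.

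Comparing dimensions shows that $\|f_1\|\ge\|f_0\|$ with probability at least $1/2$. The two signs of $f_1$ are equally likely, and at least one of them gives $\|\hat f-f\|\ge\|f_1\|$. Hence, unconditionally,
$$\Pr\left(\|\hat f-f\|^2\ge\tfrac12\|f\|^2\right)\ge0.9/4>0.1.\tag{5}$$
This contradicts (4). $\square$

## C TECHNICAL LEMMAS

### C.1 Basic Estimates for Exponential Sums

**Lemma C.1.** *Let $\ell$ be a linear functional on $V_\Lambda$, and let $(f_j)$ be an orthonormal basis of $V_\Lambda$ in $L^2(R)$. Let $B$ be a subset of a linear subspace of $\mathbb R^d$, with positive finite measure $|B|$ in that subspace. If $\int_B\sum_j|\ell(f_j(\cdot+u))|^2du\le H$, then*
$$|\ell(f)|^2\le\frac H{|B|}\int_{R-B}|f|^2\qquad(f\in V_\Lambda).$$
*In particular, if $B$ is full-dimensional and $f$ is $n$-sparse, then*
$$|f(p)|^2\le\frac n{|B|}\int_{p+B-B}|f|^2.\tag{6}$$

*Proof.* For some $u\in B$ the integrand is at most $H/|B|$. Then $|\ell(g(\cdot+u))|^2\le(H/|B|)\int_R|g|^2$ for all $g\in V_\Lambda$. Take $g=f(\cdot-u)$. For (6), take $\ell(f)=f(p)$, $R=p+B$ and $H=n$. $\square$

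**Lemma C.2.** *Let $f$ be $n$-sparse on $\mathbb R$, and let $\eta\ge0$.*

*(a) $\int_{-\eta}^{1+\eta}|f|^2\le5e^{14n\sqrt\eta}\int_0^1|f|^2$.*

*(b) $\sup_{[-\eta,1+\eta]}|f|\le Cn^{3/2}e^{7n\sqrt\eta}\|f\|_{L^2[0,1]}$.*

*(c) Let $V=\mathrm{span}\{v_je^{\mathrm i\omega_jt}\}_{j\le n}$, where the $v_j$ lie in a Hilbert space $U$ and the $\omega_j$ are real. Every orthonormal basis $(F_j)$ of $V$ in $L^2([0,1];U)$ satisfies $\sum_j\|F_j(0)\|_U^2\le12n^2$.*

*Proof.* Write $f=\sum_jc_je^{\mathrm i\omega_jt}$. Put $a=3n$ and $I=\int_0^\infty|f|^2e^{-2at}dt$, and define
$$G(z)=\sum_j\frac{c_j}{z+a-\mathrm i\omega_j},\qquad B(z)=\prod_j\frac{z-a-\mathrm i\omega_j}{z+a-\mathrm i\omega_j}.$$
The rational function $G/B$ vanishes at infinity and has no poles in $\mathrm{Re}\,z\le0$. So it belongs to the Hardy space $H^2$ of the left half-plane. Its $L^2$ norm on a line $\mathrm{Re}\,z=-\sigma<0$ is therefore at most its norm on the imaginary axis, where $|B|=1$.

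On $\mathrm{Re}\,z=-\sigma$ we have $|B|\le((\sigma+a)/|\sigma-a|)^n$. On this line, $G$ is the Laplace transform of $e^{-at}f1_{t>0}$ if $\sigma<a$, and of $-e^{-at}f1_{t<0}$ if $\sigma>a$.

Take $\sigma=a/2$. Plancherel's theorem gives $\int_0^\infty|f|^2e^{-at}dt\le9^nI$. The range $t\ge1$ thus contributes at most $9^ne^{-3n}I\le I/2$ to $I$, and
$$I\le2\int_0^1|f|^2.\tag{7}$$
For $\eta>0$, take $\sigma=a+n/\sqrt\eta$. This gives
$$\int_{-\eta}^0|f|^2\le e^{2n\sqrt\eta}(1+6\sqrt\eta)^{2n}I\le2e^{14n\sqrt\eta}\int_0^1|f|^2.$$
Reflection gives the other end and proves (a).

For (b), apply (a) with $\eta+n^{-2}$, and then (6) with an interval of length $n^{-2}$.

For (c), equip $V$ with the norm $\|F\|_a^2=\int_0^\infty\|F\|_U^2e^{-2at}dt$. Integration by parts gives
$$\|F(0)\|_U^2=2a\|F\|_a^2-2\,\mathrm{Re}\langle F',F\rangle_a.$$
Sum this over an orthonormal basis. Differentiation on $V$ has purely imaginary trace, so the sum is $2a\dim V\le6n^2$. By (7), applied to each coordinate, changing to the norm of $L^2([0,1];U)$ costs at most a factor of $2$. $\square$

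### C.2 The Planar Upper Bound

In this subsection, $L=C_0\log^2n$ for a sufficiently large absolute constant $C_0$, and $n$ is sufficiently large in terms of $C_0$. We write $\hat h(\omega)=\int e^{\mathrm i\omega t}h(t)\,dt$.

**Lemma C.3.** *Every multiset of at most $n$ reals is covered by disjoint intervals of the form $I=[l2^jL,(l+1)2^jL)$, with integers $l$ and $j\ge0$, such that $I$ contains $n_I\le2|I|/L$ of the points and $\sum_I|I|\le Ln$.*

*Proof.* Call an interval of this form heavy if it contains at least $|I|/L$ points, and take the maximal heavy intervals. Every point lies in a heavy interval of length $L$, so these cover the multiset. Heaviness bounds their total length. The parent of a maximal interval is not heavy, which bounds $n_I$. $\square$

**Lemma C.4 (Restriction to the axis).** *If $f$ is $n$-sparse on $\mathbb R^2$ and $P=\{x^2\le y\le1\}$, then*
$$\int_0^1|f(0,y)|^2dy\le Cn\log^2n\int_P|f|^2.$$

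*Proof.* We split $f$ by horizontal frequency and recover each piece from horizontal chords of $P$.

**Step 1: Frequency windows.** Apply Lemma C.3 to the first coordinates of the frequencies. Define
$$\varrho(\xi)=\max\Big\{L,\ \max_I\big(|I|-\tfrac1{10}\mathrm{dist}(\xi,I)\big)\Big\}.$$
This function is $1/10$-Lipschitz, and $L\le\varrho\le Ln\le n^2$. Starting far to the left, define $\xi_{j+1}=\xi_j+\varrho_j$, where $\varrho_j=\varrho(\xi_j)$.

Let $\Omega(u)=|u|/\log^2(e^2+|u|)$, which increases with $|u|$. Since $\int_1^\infty\Omega(u)u^{-2}du<\infty$, the construction of Ingham (1934) gives a probability density $\psi$, supported in $[-1/4,1/4]$, with $|\hat\psi|\le Ce^{-c\Omega}$. Let $S$ be its distribution function, and put
$$\chi_j(\xi)=S\Big(\frac{\xi-\xi_j}{\varrho_j}\Big)-S\Big(\frac{\xi-\xi_{j+1}}{\varrho_{j+1}}\Big).$$
The $\chi_j$ sum to one on the horizontal frequencies of $f$. The support of $\chi_j$ lies within $1.5\varrho_j$ of $\xi_j$, and no point lies in more than two supports. Write $\chi_j=\hat h_j$. The trivial bound for $|t|\le1/\varrho_j$, and one integration by parts otherwise, give
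$$|h_j(t)|\le C\varrho_je^{-c\Omega(\varrho_jt)}.$$

Set $f_j(x,y)=\int h_j(t)f(x+t,y)\,dt$, so that $f=\sum_jf_j$. From now on we keep only the indices with $f_j\ne0$, of which there are at most $2n$. We claim that $f_j$ has $n_j\le n$ terms, where
$$n_j\le13\varrho_j/L,\qquad\sum_j\varrho_j\le25Ln.\tag{8}$$
An interval $I$ within $2\varrho_j$ of $\xi_j$ has length at most $1.2\varrho_j$. These intervals have total length at most $6.4\varrho_j$, which proves the first bound. For the second, indices with $\varrho_j=L$ contribute at most $2Ln$. For every other index, $[\xi_j,\xi_{j+1})$ lies within $11|I|$ of some $I$. These intervals are disjoint, so they contribute at most $23Ln$.

**Step 2: Growth of the pieces.** Let $y_j=(L/(2\varrho_j))^2\le1/4$, and define
$$Q_j=\{|x|\le\tfrac14,\ \max(4x^2,y_j)\le y\le1\},\qquad M=\max_j\sup_{Q_j}|f_j|.$$
By (8), $n_j\sqrt{y_j}\le7$. Apply Lemma C.2(b) vertically for $|x|\le1/4$, and then horizontally for $|x|>1/4$. For all real $x$ and $0\le y\le1$, we obtain
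$$|f_j(x,y)|\le Cn^3M\exp\Big(\frac{C\varrho_j}L\min\{|x|,\sqrt{|x|}\}\Big).\tag{9}$$

**Step 3: Truncating the filters.** Let $\theta=1_{[-3/4,3/4]}*\psi$. It equals one on $[-1/2,1/2]$, is supported in $[-1,1]$, and satisfies $|\hat\theta|\le Ce^{-c\Omega}$. With $r=\sqrt y/2$ and $\theta_r=\theta(\cdot/r)$, define
$$A_j(x,y)=\int h_j(t)\theta_r(t)f(x+t,y)\,dt.$$
Fix $(x,y)\in Q_j$. Then $|x|\le r$ and $\varrho_jr\ge L/4$, and the integral uses only points of $P$. We claim that
$$|f_j(x,y)-A_j(x,y)|\le n^{-4}M.\tag{10}$$

The difference equals $\sum_l\int g(t)f_l(x+t,y)\,dt$, where $g=h_j(1-\theta_r)$. We show that, in the $l$-th term, $g$ can be replaced by a kernel $g_l$ satisfying
$$|g_l(t)|\le C\bar\varrho\,e^{-c\Omega(\bar\varrho(r+|t|))},\qquad\bar\varrho=\max(\varrho_j,\varrho_l).\tag{11}$$
If $\varrho_l\le2\varrho_j$, take $g_l=g$, which vanishes for $|t|\le r/2$.

If $\varrho_l>2\varrho_j$, define $\phi_l$ by $\hat\phi_l(\xi)=\theta((\xi-\xi_l)/(3\varrho_l))$. Since $\hat\phi_l=1$ on the support of $\chi_l$, we may take $g_l=g*\phi_l$. The Lipschitz property gives $|\xi_l-\xi_j|\ge5\varrho_l$, so the supports of $\hat\phi_l$ and $\chi_j$ are at distance at least $\varrho_l$. In particular,
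$$g_l=-(h_j\theta_r)*\phi_l.$$
The transform of $h_j\theta_r$ is $(2\pi)^{-1}\chi_j*\hat\theta_r$, which is at most $Ce^{-c\Omega(r\varrho_l)}$ in modulus on the support of $\hat\phi_l$. Fourier inversion proves (11) for $|t|\le2r$. For $|t|>2r$, use $\|h_j\|_1\le C$, the support of $\theta_r$, and $|\phi_l(t)|\le C\varrho_le^{-c\Omega(\varrho_lt)}$.

Combine (9) and (11), and substitute $u=\bar\varrho(r+|t|)$. The left side of (10) is then at most
$$Cn^4M\int_{L/4}^\infty\exp\Big(-c\Omega(u)+\frac CL\min\{u,n\sqrt u\}\Big)du,$$
with constants independent of $C_0$. The positive term in the exponent is at most $c\Omega(u)/2$. For $u\le n^4$ this holds by the choice of $C_0$, and for $u>n^4$ it follows from $n\sqrt u\le u^{3/4}$. Since $\Omega(L/4)/\log n\to\infty$, (10) follows.

**Step 4: Summing the pieces.** By (10) and $\|h_j\|_1\le C$, we have $M\le C\sup_P|f|$. Since $P$ is a convex body, each of its points is a vertex of a parallelogram in $P$ of area at least $c$. So (2) gives $M\le Cn^{5/2}\|f\|_{L^2(P)}$.

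By Lemma C.2(a) and (10),
$$\|f(0,\cdot)\|_{L^2[0,1]}\le C\sum_j\|f_j(0,\cdot)\|_{L^2[y_j,1]}\le C\sum_j\|A_j(0,\cdot)\|_{L^2[0,1]}+C\|f\|_{L^2(P)}.$$
Put $u_y(t)=\theta_r(t)f(t,y)$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$|A_j(0,y)|^2\le C\varrho_j\int_{\mathrm{supp}\,\chi_j}|\hat u_y(-\xi)|^2d\xi.$$
The supports overlap at most twice, so $\sum_j\varrho_j^{-1}\|A_j(0,\cdot)\|^2_{L^2[0,1]}\le C\int_P|f|^2$. The Cauchy–Schwarz inequality and (8) finish the proof. $\square$

**Lemma C.5 (Splitting the evaluation map).** *Let $n^{-2}\le\delta\le n^{-2/3}$. Let $V$ be as in Lemma C.2(c), with $U=\mathrm{span}\{v_j\}$. There are a scalar measure $\rho$, a scalar function $\kappa$, and a function $z$ with values in the operators on $U$, all supported in $[-\delta/2,3/4]$, such that*
$$F(0)=\int F\,d\rho+\int\kappa(t)F(t)\,dt+\int z(t)F(t)\,dt\qquad(F\in V),$$
*and*
$$\|\rho\|_{\mathrm{TV}}\le n^{-2},\qquad\|\kappa\|_2^2\le Cn^{1/2}\delta^{-3/4}\log^3n,\qquad\int\|z\|_{\mathrm{HS}}^2\le Cn^{3/2}\delta^{-1/4}\log^2n.$$

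*Proof.* Say that a bounded function has *spectrum in* an interval if it is the transform of a distribution supported there. Compact spectra add under products. Set
$$r=1/\delta,\qquad q=\lceil\log_2n\rceil,\qquad\Gamma=4r^{3/4}n^{-1/2}\ge4.$$
Apply Lemma C.3 to the $\omega_j$. Let $c_I$ be the center of $I$, and let $a_I=\frac{5\log n}{2\pi}|I|$, so that $|I|\le a_I\le n^2$.

**Step 1: Scalar filters.** For $\omega_j\in I$, write $a=a_I$ and $u=\omega-c_I$, and define
$$w_j(\omega)=\frac{u-\mathrm ia}{u+\mathrm ia},\qquad g_j(\omega)=\frac{u^2-(\omega_j-c_I)^2}{(u+\mathrm ia)^2}.$$
The function $g_j$ is a quadratic polynomial in $w_j$. On the real line, $|w_j|=1$ and $0\le1-|g_j|^2\le\min\{1,4a^2/u^2\}$.

By the Fejér–Riesz theorem, there is a polynomial $\beta_j$ in $w_j$, of degree at most $2q$, such that on the real line
$$|\beta_j|^2=1-(1-|g_j|^2)^q.$$
Normalize it so that $\beta_j=1$ at $\omega=\infty$. Then $\beta_j(\omega_j)=0$, and $|\beta_j|\le1$ on the closed upper half-plane. Bernstein's inequality shows that $\beta_j$ is $2q$-Lipschitz as a function of $w_j$ on the unit disc. For real $\omega$ and $\omega'$, it follows that
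$$|1-\overline{\beta_j(\omega')}\beta_j(\omega)|\le\min\{1,(2a/u)^{2q}\}+2q\,|w_j(\omega)-w_j(\omega')|.\tag{12}$$

**Step 2: An operator filter.** Set $\Theta_0=\mathrm{Id}$ and
$$\Theta_j=(\mathrm{Id}-\Pi_j+\beta_j\Pi_j)\Theta_{j-1},$$
where $\Pi_j$ is the orthogonal projection onto the span of $\Theta_{j-1}(\omega_j)v_j$. Let $\Theta$ be the final product. It is a contraction on the closed upper half-plane, and $\Theta(\omega_j)v_j=0$ for every $j$. Telescoping gives
$$\mathrm{Id}-\Theta(\omega')^*\Theta(\omega)=\sum_j\big(1-\overline{\beta_j(\omega')}\beta_j(\omega)\big)\,\Theta_{j-1}(\omega')^*\Pi_j\Theta_{j-1}(\omega).\tag{13}$$

The poles of $\Theta$ lie at the points $c_I-\mathrm ia_I$ and have order at most $2qn_I\le4q|I|/L$. They are cancelled by zeros of
$$E(\omega)=\prod_{l=0}^q\Big(1+n^{-5}e^{2\pi\mathrm i\omega/(2^lL)}\Big)^{4q2^l}.$$
The spectrum of $E$ lies in $[0,8\pi q(q+1)/L]\subset[0,1/2]$. The product has at most $16qn$ factors, so $1-E$ is the transform of a measure $\rho$ with $\|\rho\|_{\mathrm{TV}}\le n^{-2}$.

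The function $E\Theta$ is entire, bounded in the upper half-plane, and $O(e^{|\mathrm{Im}\,\omega|/2})$ in the lower half-plane. By the Paley–Wiener–Schwartz theorem, its spectrum also lies in $[0,1/2]$.

**Step 3: The splitting.** Fix a Schwartz probability density $\varphi$ with spectrum in $[-1/4,1/4]$, and let $\varphi_r(v)=r^{-1}\varphi(v/r)$. Define
$$\mathcal B=\bigcup_I[c_I-2\Gamma a_I,\ c_I+2\Gamma a_I],\qquad\sigma=1-\varphi_r*1_{\mathcal B}\in[0,1],$$
$$\hat\kappa=E(1-\sigma),\qquad\hat z=\sigma E\,\big(\mathrm{Id}-(\varphi_r*\Theta^*)\Theta\big).$$
Convolution with $\varphi_r$ produces spectrum in $[-\delta/4,\delta/4]$. Hence $\hat\kappa$ and $\hat z$ have spectrum in $[-\delta/2,3/4]$.

Since $\Theta(\omega_j)v_j=0$, we have $(\hat\rho+\hat\kappa+\hat z)(\omega_j)v_j=v_j$. This is the required identity, once we know that $\kappa$ and $z$ are square-integrable. For $\kappa$,
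$$\|\kappa\|_2^2\le C|\mathcal B|\le C\Gamma Ln\log n\le Cn^{1/2}r^{3/4}\log^3n.$$

**Step 4: The norm of $z$.** The squared Hilbert–Schmidt norm is at most the operator norm times the trace norm. Each $\Pi_j$ has rank at most one, so (13) gives
$$\|\hat z(\omega)\|_{\mathrm{HS}}^2\le C\sigma(\omega)\sum_j\int\varphi_r(v)\,|1-\overline{\beta_j(\omega-v)}\beta_j(\omega)|\,dv.$$
Fix $j$, with $a$ and $u$ as in Step 1, and put $R=\Gamma a\ge4a$. For $|u|\le R$ we have $\sigma\le\int_{|v|\ge R}\varphi_r\le Cr/R$. After integration in $\omega$, the first term of (12) therefore contributes at most
$$\frac{Car}R+4^{1-q}\int_{|u|\ge R}\frac{4a^2}{u^2}\,du\le\frac{Car}R.$$

For the second term, let
$$D(u,v)=|w_j(\omega)-w_j(\omega-v)|=\frac{2a|v|}{|u+\mathrm ia|\,|u-v+\mathrm ia|}.$$
Since $a\ge1$, we have $\int D\,du\le Ca\log(2+|v|)$ for every $v$. For $|v|\le R/2$, we also have $\int_{|u|\ge R}D\,du\le8a|v|/R$. Thus, for every $v$,
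$$\int\sigma D\,du\le Ca\,\frac{r+|v|}R\log(2+|v|).$$
Averaging against $\varphi_r$ and using $r\le n^2$ gives at most $C(ar/R)\log n$.

Each $j$ thus contributes at most $C(r/\Gamma)\log^2n$. Summing over $j$ and applying Plancherel's theorem proves the bound on $z$. $\square$

### C.3 The Planar Lower Bound

Distances in this subsection are taken in $L^2(\nu)$.

**Lemma C.6.** *Let $\zeta$ be a holomorphic $\mathbb C^d$-valued function near $t_0$, with $\zeta(t_0)=0$. Let $U_S$ be the span of the first $S$ Taylor coefficients of $t\mapsto e^{\zeta(t)\cdot p}$ at $t_0$, viewed as functions of $p$. For every $\epsilon>0$ there is a real frequency set $\Lambda$ with $|\Lambda|\le2S$ such that $\mathrm{dist}(u,V_\Lambda)\le\epsilon\|u\|$ for all $u\in U_S$.*

*Proof.* Put $\xi(t)=-\mathrm i\zeta(t_0+t)$, and expand
$$e^{\mathrm i\xi(t)\cdot p}=\sum_aF_a(p)t^a,\qquad e^{\mathrm i\overline{\xi(t)}\cdot p}=\sum_bG_b(p)\bar t^{\,b},\qquad G_0=1.$$
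Let $t_j=re^{\pi\mathrm ij/S}$ for $0\le j<2S$, and let $\Lambda=\{2\,\mathrm{Re}\,\xi(t_j)\}$. For $0\le l<S$,
$$\frac1{2S}\sum_jt_j^{-l}e^{2\mathrm i\,\mathrm{Re}\,\xi(t_j)\cdot p}=\sum_{a-b\equiv l\ (\mathrm{mod}\ 2S)}F_aG_b\,r^{a+b-l}.$$
Every pair in this sum other than $(l,0)$ has $a+b>l$. So the expression tends to $F_l$ uniformly on $K$ as $r\to0$. Since $U_S$ is finite-dimensional, the claim follows. $\square$

**Lemma C.7 (Many functions in one cap).** *Suppose that $K\subset\mathbb R^2$ satisfies the inclusions in (G1) and (G3) at the origin. There are constants $B,C,c$, depending only on $c_0$, with the following property. For every large integer $k$, there are a set $\Lambda$ with $|\Lambda|\le Ck^3$ and a subspace $W\subset V_\Lambda$ with $\dim W\ge ck^3$ such that*
$$\|f1_{\{y>B/k^2\}}\|\le e^{-k}\|f\|\qquad(f\in W).$$

*Proof.* Let $A$ be a large integer depending only on $c_0$. Put
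$$h=100Ak^2,\qquad S=(36+1800A^2)k^3,$$
and define
$$u_{t,z}(x,y)=\exp\Big(k^3\big[(1+t^2)(\mathrm ix-y)+\tfrac14y(z-e^{-h})\big]\Big).$$
For $z=e^{\mathrm iht}$, this has the form $e^{\zeta(t)\cdot(x,y)}$ with $\zeta(\mathrm i)=0$. Let $U_S$ be the space of Lemma C.6 at $t_0=\mathrm i$. We first show that $U_S$ also approximates $u_{t,z}$ away from the curve $z=e^{\mathrm iht}$.

Take any $\phi$ with $\|\phi\|\le1$ and $\int\phi u\,d\nu=0$ for all $u\in U_S$. Let
$$\Psi(t,z)=\int\phi\,u_{t,z}\,d\nu.$$
Suppose $|z|\le1$ and $t=a+\mathrm ib$ with $|a|,|b|\le2$. On $K$, the real part of the square bracket is at most $4|b||x|-(\tfrac12-b^2)y$. By (G3),
$$|\Psi(t,z)|\le e^{6k^3|b|},\qquad\text{and}\qquad|\Psi(t,z)|\le e^{16k^3b^2/c_0}\ \text{ if }|b|\le\tfrac12.\tag{14}$$

**Step 1: Smallness on the curve.** Fix $|a|\le1/2$. By (14), the function $\Psi(t,e^{\mathrm iht})e^{6\mathrm ik^3t}$ is bounded by one on the disc with center $a+\mathrm i$ and radius one. It has a zero of order at least $S$ at $\mathrm i$.

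In this disc, the pseudohyperbolic distance $\varrho$ between $\mathrm i$ and $a+\mathrm i/h$ satisfies
$$1-\varrho^2\ge\frac{(1-a^2)\big(1-(1-1/h)^2\big)}{(3/2)^2}\ge\frac1{3h}.$$
At $t=a+\mathrm i/h$, the Schwarz lemma therefore gives
$$|\Psi(t,e^{\mathrm iht})|\le\exp\Big(\frac{6k^3-S/6}h\Big)=e^{-3Ak}.\tag{15}$$

**Step 2: Smallness off the curve.** Fix $|z|=1/e$ and a real $a\in[1/4,1/3]$. The solutions of $e^{\mathrm iht}=z$ lie on the line $\mathrm{Im}\,t=1/h$, with spacing $2\pi/h$. Take the $M=Ak$ solutions nearest to $a$. They are within $2\pi M/h\le1/(15k)$ of $a$, and (15) holds at each.

Interpolate $\Psi(\cdot,z)$ at these nodes. The absolute values of the Lagrange basis polynomials at $a$ sum to at most
$$\sum_{j=1}^M\frac{M^{M-1}}{(j-1)!\,(M-j)!}\le(2e)^M.$$
Bound the interpolation error by Hermite's integral formula on the circle $|t-a|=1/k$, using the second estimate in (14). For $A$ large, we obtain
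$$|\Psi(a,z)|\le(2e)^Me^{-3M}+14^{-M}e^{16k/c_0}\le e^{-Ak}.$$

Now apply Cauchy's estimate to the coefficient of $z^l$, for $0\le l<k$. Define
$$g_{a,l}(x,y)=(k^2y)^l\exp\big(\mathrm ik^3(1+a^2)x-k^3w_ay\big),\qquad w_a=1+a^2+e^{-h}/4\in[1,2].$$
The coefficient of $z^l$ in $u_{a,z}$ is $(k/4)^lg_{a,l}/l!$. Taking the supremum over $\phi$ gives
$$\mathrm{dist}(g_{a,l},U_S)\le l!\,(4e/k)^le^{-Ak}\le(4e)^ke^{-Ak}.\tag{16}$$

**Step 3: Independence and localization.** Choose at least $ck^2$ points $a_j\in[1/4,1/3]$ such that the numbers $k^3(1+a_j^2)$ form a progression with step $\pi k/c_0$. Let $W_0$ consist of the functions
$$g=\sum_j\sum_{l<k}c_{jl}\,g_{a_j,l},\qquad\text{and write}\quad\Sigma=\sum_{j,l}|c_{jl}|.$$

The rectangle $\{|x|\le c_0/k,\ k^{-2}\le y\le2k^{-2}\}$ lies in $K$. On it, terms with different $j$ are orthogonal, and the exponential factors have modulus at least $e^{-4k}$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree less than $k$ are at most $C^k$ times its $L^2[1,2]$ norm. Hence
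$$\|g\|\ge e^{-C_1k}\,\Sigma,$$
where $C_1$ depends on $c_0$ but not on $A$. In particular, $\dim W_0\ge ck^3$.

Set $B=2C_1+4$. Where $Y=k^2y\ge B$, we have $|g_{a,l}|\le(Ye^{-Y})^k\le e^{-Bk/2}$. Taking $A\ge C_1+5$ and using (16), we find that every $g\in W_0$ satisfies
$$\|g1_{\{y>B/k^2\}}\|\le e^{-2k}\|g\|,\qquad\mathrm{dist}(g,U_S)\le e^{-2k}\|g\|.$$

By Lemma C.6, there is a set $\Lambda$ with $|\Lambda|\le2S$ such that $\mathrm{dist}(g,V_\Lambda)\le2e^{-2k}\|g\|$ on $W_0$. Let $W$ be the orthogonal projection of $W_0$ onto $V_\Lambda$. The projection is injective on $W_0$, and the image $f$ of $g$ satisfies
$$\|f1_{\{y>B/k^2\}}\|\le3e^{-2k}\|g\|\le e^{-k}\|f\|.\qquad\square$$

## D PROOF OF THE LEARNING RISK OF THE ALGORITHM

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $X_j$ be independent centered Hermitian matrices with $\|X_j\|_{\mathrm{op}}\le R$ and $\sum_j\mathbb EX_j^2\preceq V$, and let $v=\|V\|_{\mathrm{op}}$. For $t\ge\sqrt v+R/3$,
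$$\Pr\Big(\Big\|\sum_jX_j\Big\|_{\mathrm{op}}>t\Big)\le\frac{8\,\mathrm{Tr}\,V}v\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

*Proof of Theorem 4.1.* Equip $\mathcal H_\mu$ with the norm $\|g\|_*^2=\|g\|^2+\lambda\|g\|_\mu^2$. Let $\phi_p$ represent evaluation at $p$, so that $\|\phi_p\|_*^2=\tau_{\mu,\lambda}(p)\le Tq(p)$. Define
$$A=\int\phi_p\otimes\phi_p\,d\nu(p),\qquad\hat A=\frac1m\sum_j\frac{\phi_{p_j}\otimes\phi_{p_j}}{q(p_j)}.$$
Then $0\preceq A\preceq I$ and $\mathrm{Tr}\,A\le s$.

The centered summands of $\hat A-A$ have norm at most $T/m$, and their variances sum to at most $(T/m)A$. Apply the Bernstein inequality on an increasing sequence of finite-dimensional subspaces with dense union. On each, take $V=(T/m)(A'+\Pi)$, where $A'$ is the compression of $A$ and $\Pi$ is a rank-one projection. Passing to the limit gives
$$\Pr\big(\|\hat A-A\|_{\mathrm{op}}>\tfrac12\big)\le8(s+1)e^{-m/(18T)}\le0.05.$$
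By Markov's inequality, the quantity $\|e\|_m^2:=\frac1m\sum_j|e(p_j)|^2/q(p_j)$ is at most $20\|e\|^2$ with probability at least $0.95$.

Assume that both events hold. The normal equations of Algorithm 1 read
$$(\hat A+I-A)(\hat f-f)=\frac1m\sum_j\frac{e(p_j)}{q(p_j)}\phi_{p_j}-(I-A)f.$$
The operator on the left is at least $I/2$. The first term on the right has norm at most $\|\hat A\|_{\mathrm{op}}^{1/2}\|e\|_m$. The second has squared norm at most $\langle f,(I-A)f\rangle_*=\lambda\|f\|_\mu^2$. Therefore
$$\|\hat f-f\|^2\le\|\hat f-f\|_*^2\le8\big(\tfrac32\|e\|_m^2+\lambda\|f\|_\mu^2\big)\le240\|e\|^2+8\lambda\|f\|_\mu^2.\qquad\square$$
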